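\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Tp}{T_{\mathrm{par}}}
\newcommand{\Ts}{T_{\mathrm{solo}}}
\newcommand{\algname}[1]{\textsf{#1}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Byzantine-Robust Variance Reduction at a Cost Logarithmic in the Number of Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variance Reduction Against Any Number of Attackers}
\institute{}
\maketitle

\begin{abstract}
In open collaborative training one attacker can join under many identities, so the regular workers may be a tiny minority. We determine how fast a strongly convex average of $m$ smooth convex functions with condition number $\kappa$ can be minimized when only $G$ of $n$ workers are regular and the server computes as fast as one worker. Up to logarithmic factors that do not depend on $n$ or $G$, the optimal parallel time is
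\[
\sqrt{\kappa}+\frac{m+\sqrt{m\kappa}}{G}+\min\Big\{\frac nG,\ m\log\frac{2n}{G},\ m+\sqrt{m\kappa}\Big\}.
\]
The first two terms are the optimal time of the regular workers in the absence of attacks. Thus acceleration and parallel speedup survive an overwhelming Byzantine majority: each doubling of $n$ costs about one pass over the data, whatever the condition number. Our method, \algname{Audited Katyusha}, lets a limited number of false gradients go undetected and uses the reference point of variance reduction to bound their effect. The matching lower bound holds for all randomized protocols.
\end{abstract}

\section{Introduction}
This paper is about the finite-sum problem
\begin{equation}
\min_{x\in\R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\},\label{eq:problem}
\end{equation}
solved by a server and $n$ workers, each of which can evaluate any summand. It models the training of a model on a public dataset by volunteers. Some volunteers may be \emph{Byzantine}, that is, they may send arbitrary messages. Fedin and Gorbunov \cite{fedin} showed that the \algname{SVRG} estimator \cite{svrg}, combined with a robust aggregation rule, converges linearly in this setting if the batches are large and most workers are regular.

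Two features of this result fit open collaboration poorly. First, every worker computes full gradients, and the guarantee per worker is no better than what one machine achieves alone. Second, a regular majority is hard to ensure when anybody can join, because identities are cheap \cite{douceur}. The question behind such results is therefore the following. \emph{If $G$ regular workers are hidden among $n$, with $n$ arbitrarily large, how fast can \eqref{eq:problem} be solved?}

Without a regular majority, whoever outputs the solution needs some access to the data. We give the server the same oracle as one worker. The established approach is then to recompute disputed answers and ban the liars \cite{augustine,hofmeister,rajesh}. The attacker can split into factions of size $G$ and lose one faction per check, so this approach adds about $n/G$ to the running time. It becomes useless once $n/G$ exceeds the time the server needs on its own. We show that convex minimization admits an exponentially better dependence on $n$.

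\smallskip
\noindent\textbf{Contributions.} Let $\kappa$ be the condition number, and let
\[
\Ts=m+\sqrt{m\kappa},\qquad \Tp=\sqrt\kappa+\Ts/G
\]
be the optimal times of one machine and of $G$ reliable machines. We propose \algname{Audited Katyusha}, which always returns a correct solution and has expected running time $\tO(\Tp+m\log(2n/G))$ for all $1\le G\le n$ (Theorem~\ref{thm:upper}). We prove that the product $m\log(2n/G)$ is necessary for every protocol, up to a factor $\log(2m\kappa)$, unless $n/G$ or $\Ts$ is smaller (Theorem~\ref{thm:lower}). Together with a version of the banning approach, this gives the minimax time for every number of Byzantine workers:
\begin{equation}
T^*=\widetilde\Theta\Big(\Tp+\min\Big\{\frac nG,\ m\log\frac{2n}G,\ \Ts\Big\}\Big).\label{eq:main}
\end{equation}
For example, let $G=\sqrt m$ and $\kappa=m^2$, so that $\Ts\approx m^{3/2}$ and $\Tp\approx m$. The bound $n/G$ gives nothing once $n\ge m^2$. Our method runs in time $\tO(m)$ for every $n$ polynomial in $m$, and it keeps a polynomial speedup even for $n=\exp(m^{0.49})$.

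\subsection{Technical Preliminaries}

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean, $[t]=\{1,\dots,t\}$, and $F^*=\min F$. The \emph{tangent} of $F$ at $v$ is the affine function $F(v)+\langle\nabla F(v),\cdot-v\rangle$. Given a starting point $x^0$ and $\varepsilon\in(0,1/2)$, we call $x$ an \emph{$\varepsilon$-solution} if $f(x)-f^*\le\varepsilon(f(x^0)-f^*)$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log(2m\kappa/\varepsilon)$ and nothing that depends on $n$, $G$ or $d$.

\paragraph{Byzantine workers.} An unknown set of at least $G\ge1$ workers, fixed before the run, is \emph{regular} and follows the protocol. The number $G$ is known. The other workers may collude and send anything. They have unlimited computing power and know $f$, the protocol, and all messages and coin tosses so far. They cannot predict future coin tosses. A missing or malformed message is read as zero.

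\paragraph{Oracle and time.} A \emph{query} is a pair $(j,x)$, and its true answer is $(f_j(x),\nabla f_j(x))$. In one \emph{step}, the server and each regular worker may evaluate one query. As usual in oracle complexity, arithmetic is exact, and neither arithmetic nor communication is charged. We let $T^*$ be the least $T$ for which some randomized protocol makes the server output an $\varepsilon$-solution after $T$ steps with probability at least $2/3$. This must hold for every dimension, every problem satisfying Assumption~\ref{as:main}, every regular set and every attack.

\paragraph{Assumptions.} We use the function class of \cite{fedin}, with no bound on the variance.
\begin{assumption}\label{as:main}
Each $f_j:\R^d\to\R$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The constants $L\ge\mu>0$ are known, and $\kappa=L/\mu$.
\end{assumption}
If $F_1,\dots,F_m$ are convex and $H$-smooth, and their average $F$ has a minimizer $x_F$, then the basic inequality of variance reduction \cite{svrg} states that
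\begin{equation}
\frac1m\sum_{j=1}^m\|\nabla F_j(x)-\nabla F_j(x_F)\|^2\le2H\,(F(x)-F^*).\label{eq:vr}
\end{equation}
We also use mini-batch \algname{Katyusha} as a black box. A \emph{batch} is a list of at most $b$ simultaneous queries.
\begin{proposition}[{\cite[Theorem 5.2]{katyusha}}]\label{prop:kat}
Let $F_1,\dots,F_m$ be convex and $H$-smooth, $0<\lambda\le H$, $b\in[m]$, $\xi\in(0,1/2]$, and $\Phi=\frac1m\sum_jF_j+\frac\lambda2\|\cdot-y\|^2$. Started at $y$, \algname{Katyusha} returns $v$ with $\EE\Phi(v)-\Phi^*\le\xi(\Phi(y)-\Phi^*)$. The number of batches it uses is fixed in advance and is
\[
\cO\Big(\Big(\frac{m+\sqrt{mH/\lambda}}b+\sqrt{H/\lambda}\Big)\log\frac1\xi\Big).
\]
\end{proposition}

\subsection{Related Work}
Robust aggregation \cite{karimireddy} has been combined with variance reduction in \algname{Byrd-SAGA} \cite{wu}, \algname{Byz-VR-MARINA} \cite{marina}, \algname{BR-LSVRG} \cite{fedin} and the methods of \cite{rammal}, and with acceleration in \cite{gaucher,shi}. Other defenses use filtering \cite{alistarh}, redundancy \cite{draco} or random recomputation \cite{btard}. Their convergence theorems assume a regular majority. Methods that score updates on a validation sample \cite{cao,bant,zeno} tolerate a Byzantine majority, with an accuracy that depends on that sample.

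The works closest to ours verify answers exactly. Refereed delegation \cite{canetti} needs only one honest prover, who must carry out the whole computation. Hofmeister et al.\ \cite{hofmeister} and Rajesh et al.\ \cite{rajesh} study how many replicated tasks a server must recompute. Their bounds are linear in the number of attackers when there are many tasks. Augustine et al.\ \cite{augustine} read an array in the presence of a Byzantine majority by means of blacklists and committees of doubling size. The term $n/G$ in \eqref{eq:main} follows from the ideas of these papers, and we do not claim it as new. They all recover their outputs exactly, while our logarithmic bound depends on leaving some answers wrong.

Our method borrows from the halving algorithm \cite{littlestone}, the hierarchical rewinding of interactive coding \cite{schulman}, the relative-error accelerated proximal step of Monteiro and Svaiter \cite{ms}, and the nesting of solvers in \algname{Catalyst} \cite{catalyst}. Our lower bound combines a symmetrization attack, as in \cite{hofmeister,rajesh}, with Nesterov's chain \cite{nesterov}, flattened near zero as in Woodworth and Srebro \cite{ws}. The latter paper also proves the single-machine bound $\Omega(\Ts)$.

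\section{Main Results}
\algname{Audited Katyusha} has three layers, which we describe from the inside out. Let $b=2^h$ be the largest power of two not exceeding $\min\{G,\sqrt m\}$, and set
\begin{gather*}
\Lambda=\max\Big\{\mu,\frac L{mb^2}\Big\},\qquad H=2mb^2\Lambda,\qquad\lambda=\frac{b^2\Lambda}{64},\\
J=\lceil\log_2(64m^8)\rceil,\qquad\xi=\frac1{8Jb\,(129m)^3}.
\end{gather*}
Note that $L+\Lambda\le H\le2m^2\Lambda$ and $H/\lambda=128m$.

\paragraph{Answering a batch.} The server keeps a set $S$ of active workers, initially $[n]$. Batches are answered by \algname{Audit} (Algorithm~\ref{alg:audit}). Short batches are padded, and equal queries in different positions are treated as different queries. A \emph{lie} is a wrong answer returned by \algname{Audit}. Every group may have a Byzantine majority, so lies do occur. However, a lie is challenged for $r$ rounds with probability $2^{-r}$, and then $2^r$ groups must repeat it to keep it hidden. So each lie is expensive on average, whenever the attacker chooses to give it up.

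\begin{algorithm}[t]
\caption{\algname{Audit}$(q_1,\dots,q_b)$}\label{alg:audit}
\begin{algorithmic}[1]
\STATE Choose $b$ disjoint groups of $\lfloor|S|/b\rfloor$ active workers each, and set $I_0=[b]$
\FOR{$r=0,\dots,h$}
\STATE Give each $q_i$, $i\in I_r$, to $2^r$ groups, one query per group
\STATE Each member reports an answer; the \emph{verdict} of a group is a most frequent report
\STATE If $r<h$, draw a uniformly random half $I_{r+1}$ of $I_r$ after all reports have arrived
\ENDFOR
\STATE The server evaluates the query in $I_h$ and every query that got two different verdicts
\STATE Remove from $S$ all workers who gave a wrong report on an evaluated query
\STATE \textbf{return} the verdicts of round $0$
\end{algorithmic}
\end{algorithm}

\paragraph{Accelerated steps.} The following notation refers to a convex differentiable function $F$, a \emph{reference point} $w$ and a parameter $\nu>0$. Put $a_t=t/(2\nu)$ and $A_t=a_1+\dots+a_t=t(t+1)/(4\nu)$. A \emph{state} is a triple $s=(t,x,\psi)$ of a counter, a point and a function
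\[
\psi(z)=\tfrac12\|z-w\|^2+\sum_{i=1}^ta_i\ell_i(z),\qquad\ell_i\text{ affine}.
\]
The state is \emph{valid} if $A_tF(x)\le\min\psi$. Validity does not require $\ell_i\le F$, and it can be tested from the single value $F(x)$. The initial state $(0,w,\frac12\|\cdot-w\|^2)$ is valid. We write
\[
y(s)=\frac{A_tx+a_{t+1}\arg\min\psi}{A_{t+1}},\qquad s\oplus(v,\ell)=(t+1,\,v,\,\psi+a_{t+1}\ell).
\]
Finally, $v$ is an \emph{$(F,\nu)$-proximal step from $y$} if
\begin{equation}
\|\nabla F(v)+\nu(v-y)\|\le\nu\|v-y\|.\label{eq:ms}
\end{equation}

\paragraph{An epoch that tolerates lies.} One lie can ruin an accelerated method. Outvoting $\Omega(b)$ lies on every query would cancel the parallelism. \algname{Epoch} (Algorithm~\ref{alg:epoch}) avoids this by treating two kinds of harm separately. A lie may move the iterate to a bad point. This makes the state invalid, and we repair it by rewinding, with more reliable tests for longer rewinds. A lie may also put into $\psi$ an affine function that is not a lower bound on $F$. The resulting error is controlled by the distance between the \emph{claimed} gradient and the gradient at the reference point. The server knows this distance and repeats the query in proportion to it. By \eqref{eq:vr}, a constant number of repetitions suffices on average.

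\begin{algorithm}[t]
\caption{\algname{Epoch}$(F,w,\Delta)$. States refer to $F$, $w$ and $\nu=\lambda$. All queries after line~1, including those of \algname{Katyusha}, go through \algname{Audit}.}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE The server computes $F_j(w)$ and $\nabla F_j(w)$ for all $j$, and sets $u=\sqrt{8H\Delta}$
\STATE \textbf{return} the point of $\algname{Block}(h,\text{initial state})$
\item[]
\item[] \textbf{Procedure} $\algname{Block}(l,s)$
\STATE Let $s'=\algname{Move}(s)$ if $l=0$, and $s'=\algname{Block}(l-1,\algname{Block}(l-1,s))$ otherwise
\STATE Write $s'=(t,x,\psi)$. For each $j$, ask for $F_j(x)$ exactly $2^{l+1}-1$ times and let $\phi_j$ be the median
\STATE \textbf{return} $s'$ if $A_t\frac1m\sum_j\phi_j\le\min\psi$, and $s$ otherwise
\item[]
\item[] \textbf{Procedure} $\algname{Move}(s)$
\STATE Obtain $v$ by running \algname{Katyusha} on $F+\frac\lambda2\|\cdot-y(s)\|^2$ from $y(s)$ with accuracy $\xi$
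\STATE For each $j$, ask $(j,v)$ and let $(\phi_j,g_j)$ be the claimed value and gradient of $F_j$
\STATE Set $\ell^j=\phi_j+\langle g_j,\cdot-v\rangle$ and $d_j=\|g_j-\nabla F_j(w)\|$
\STATE If $\sum_jd_j>mu$, or $\ell^j(w)>F_j(w)$ for some $j$, \textbf{return} $s$\label{ln:test}
\STATE Ask each $(j,v)$ another $\lceil d_j/u\rceil$ times; if any answer changes, \textbf{return} $s$\label{ln:repeat}
\STATE \textbf{return} $s\oplus(v,\frac1m\sum_j\ell^j)$
\end{algorithmic}
\end{algorithm}

\paragraph{The outer loop.} Algorithm~\ref{alg:main} is a restarted accelerated proximal point method. It solves each subproblem by $J$ epochs, and the server checks the result itself. Workers are always asked about $f_j$, and the server adds the known quadratic term to obtain $F_j$. These $F_j$ are convex and $H$-smooth, and their average $F$ is $\Lambda$-strongly convex.

\begin{algorithm}[t]
\caption{\algname{Audited Katyusha}}\label{alg:main}
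\begin{algorithmic}[1]
\FOR{$k=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$}
\STATE Let $s$ be the initial state for $f$, reference point $x^k$ and $\nu=\Lambda$
\FOR{$N=\lceil\sqrt{8\Lambda/\mu}\,\rceil$ iterations}
\STATE Set $c=y(s)$ and $F_j=f_j+\frac\Lambda2\|\cdot-c\|^2$
\STATE The server computes $\Delta=\|\nabla f(c)\|^2/(2\Lambda)$; if $\Delta=0$, \textbf{output} $c$ and stop
\REPEAT
\STATE Set $v=c$; for $e=0,\dots,J-1$, set $v=\algname{Epoch}(F,v,2^{-e}\Delta)$
\STATE The server computes the tangent $\ell$ of $f$ at $v$
\UNTIL{$v$ is an $(f,\Lambda)$-proximal step from $c$}
\STATE Set $s=s\oplus(v,\ell)$
\ENDFOR
\STATE Let $x^{k+1}$ be the point of $s$
\ENDFOR
\STATE \textbf{output} the last point $x^{k+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold and $1\le G\le n$. Under any attack, \algname{Audited Katyusha} stops almost surely and outputs an $\varepsilon$-solution. Its expected number of steps is
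\begin{equation}
\cO\Big(\Big(m+\frac{\sqrt{m\kappa}}G+\sqrt\kappa\Big)\log^3(2m)\log\frac1\varepsilon+m\log^4(2m)\log\frac nG\Big).\label{eq:upper}
\end{equation}
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{lem:audit}
Let $Z=4b(h+1)\ln(n/G)$. The expected number of lies in the whole run is at most $2Z$. Any $C$ calls of \algname{Audit} take at most $(h+2)C+Z$ steps in total.
\end{lemma}
\begin{proof}
Regular workers are never removed, so $|S|\ge G\ge b$, and each group has at least $|S|/(2b)$ members. Call a verdict \emph{exposed} if it is wrong and the server evaluates its query. Let $X$ be the number of exposed verdicts in one call. A wrong verdict means that at least half of the group reported wrongly, and each group gives $h+1$ verdicts. Hence at least $X/(h+1)$ groups lose at least half of their members, and $|S|$ is multiplied by at most $1-X/(4b(h+1))$. Since $|S|$ stays between $G$ and $n$,
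\begin{equation}
\sum_{\text{all calls}}X\le Z.\label{eq:exposed}
\end{equation}
A query with two different verdicts has an exposed one. So a call takes $h+1$ steps of the workers and at most $1+X$ steps of the server, which proves the second claim.

Now condition on the history up to the verdicts of round $0$ of some call, and suppose that the verdict on $q_i$ is wrong. The process $M_r=2^r\mathbf 1\{i\in I_r\}$ is a martingale with respect to the history through round $r$. Let $\tau$ be the first round in which $q_i$ gets a correct verdict, with $\tau=h$ if there is none. This is a bounded stopping time, so $\EE M_\tau=1$.

Suppose that $i\in I_\tau$. If $q_i$ gets a correct verdict in round $\tau$, then $\tau\ge1$, the server evaluates $q_i$, and the $2^{\tau-1}$ verdicts on it from round $\tau-1$ are exposed. Otherwise $i\in I_h$, and the $2^h$ verdicts of round $h$ are exposed. Thus $q_i$ always accounts for at least $M_\tau/2$ exposed verdicts. Summing over $i$, the conditional expectation of $X$ is at least half the number of lies in the call. The first claim now follows from \eqref{eq:exposed}. \qed
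\end{proof}

The next lemma is the standard estimate behind \cite{ms}. What matters for us is that part (a) assumes nothing about the earlier functions $\ell_i$.

\begin{lemma}\label{lem:prox}
Let $F$ be convex and differentiable.

\noindent(a) If $s$ is valid, $v$ is an $(F,\nu)$-proximal step from $y(s)$, and $\ell$ is the tangent of $F$ at $v$, then $s\oplus(v,\ell)$ is valid.

\noindent(b) If $\Phi=F+\frac\nu2\|\cdot-y\|^2$ is $Q\nu$-smooth and $\Phi(v)-\Phi^*\le(\Phi(y)-\Phi^*)/(4Q^3)$, then $v$ is an $(F,\nu)$-proximal step from $y$.
\end{lemma}
\begin{proof}
(a) Let $s=(t,x,\psi)$, $z=\arg\min\psi$, $g=\nabla F(v)$ and $a=a_{t+1}$. Since $\min\psi\ge A_tF(x)\ge A_t(F(v)+\langle g,x-v\rangle)$,
\begin{align*}
\min(\psi+a\ell)&=\min\psi+aF(v)+a\langle g,z-v\rangle-\tfrac{a^2}2\|g\|^2\\
&\ge A_{t+1}F(v)+A_{t+1}\langle g,y(s)-v\rangle-\tfrac{a^2}2\|g\|^2.
\end{align*}
Squaring \eqref{eq:ms} gives $\langle g,y(s)-v\rangle\ge\|g\|^2/(2\nu)$. As $A_{t+1}\ge\nu a^2$, the right-hand side is at least $A_{t+1}F(v)$.

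(b) Let $z$ minimize $\Phi$. Strong convexity and smoothness give $\|v-z\|\le\|y-z\|/(2Q)$. Hence $\|\nabla\Phi(v)\|\le Q\nu\|v-z\|\le\frac\nu2\|y-z\|\le\nu\|v-y\|$. \qed
\end{proof}

We may assume that each run of \algname{Katyusha} draws all its random indices at its start. Call the run \emph{unlucky} if these indices, together with \emph{true} answers, would not give an $(F,\lambda)$-proximal step from $y(s)$. This event does not depend on what the attacker does during the run. By Proposition~\ref{prop:kat}, Markov's inequality and Lemma~\ref{lem:prox}(b) with $Q=129m$,
\begin{equation}
\Pr(\text{the run is unlucky}\mid\text{history before the run})\le4(129m)^3\xi=\frac1{2Jb}.\label{eq:unlucky}
\end{equation}

\begin{lemma}\label{lem:epoch}
\algname{Epoch}$(F,w,\Delta)$ always consists of $m$ evaluations by the server and $\cO(m\log 2m)$ calls of \algname{Audit}. Suppose that $F(w)-F^*\le\Delta$, that the epoch contains no unlucky run, and that it contains $K\le b/100$ lies. Then its output $x$ satisfies $F(x)-F^*\le\Delta/2$.
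\end{lemma}
\begin{proof}
There are $b$ calls of \algname{Move}. Since $H/\lambda=128m$ and $b\le\sqrt m$, each spends $\cO(\frac mb\log2m)$ batches on \algname{Katyusha}, and it makes at most $3m$ further queries. At each level $l\le h$ there are $b/2^l$ blocks, and each makes fewer than $2^{l+1}m$ queries for its own test. This proves the first claim. Let $x_F$ be the minimizer of $F$. We prove the second claim in three parts.

\emph{Part 1: a call of \algname{Move} with a valid input and no lies returns a valid state with the counter increased by one.} Because of line~\ref{ln:test}, every state of the epoch satisfies $\psi(w)\le A_tF(w)$. Without lies, $v$ is a proximal step and the $\ell^j$ are true tangents, so $\ell^j(w)\le F_j(w)$. By Lemma~\ref{lem:prox}(a), the candidate state $(t+1,v,\psi')$ is valid. Therefore
\[
A_{t+1}F(v)\le\psi'(w)\le A_{t+1}F(w),
\]
and $F(v)-F^*\le\Delta$. Applying \eqref{eq:vr} at $v$ and at $w$ gives $\frac1m\sum_jd_j\le2\sqrt{2H\Delta}=u$. So neither line~\ref{ln:test} nor line~\ref{ln:repeat} rejects the candidate.

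\emph{Part 2: the final state is valid and has counter $t\ge b/2$.} Call the test of a block \emph{correct} if all its medians are true values. An incorrect test at level $l$ contains at least $2^l$ lies. No block returns a smaller counter than it receives. We show the following by induction on $l$: if a block of level $l$ has a valid input and a correct test, and its entire execution contains $K'$ lies, then its output is valid and the counter grows by at least $2^l-2K'$.

The output is either the input or a state that passed a correct test, so it is valid. For $l=0$, the bound on the counter is Part~1 if $K'=0$, and is trivial otherwise. Let $l\ge1$. If one of the two sub-blocks has an incorrect test, then $K'\ge2^{l-1}$ and the bound is again trivial. Otherwise the induction hypothesis applies to the first sub-block and then to the second. Hence $s'$ is valid, it passes the test, and the two gains add up. This completes the induction.

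Since $K<2^h$, the test of the top block is correct. Its output $(t,x,\psi)$ is therefore valid, and $t\ge b-2K\ge b/2$.

\emph{Part 3: the functions $\ell_i$ in the final state are almost lower bounds at $x_F$.} Let $R=\|w-x_F\|\le\sqrt{2\Delta/\Lambda}$. Consider the call of \algname{Move} that produced $\ell_i$, and let $K_i$ be the number of lies in it. If $(\phi_j,g_j)$ is true, then $\ell^j(x_F)\le F_j(x_F)$. If it is false, line~\ref{ln:test} and convexity still give
\begin{align*}
\ell^j(x_F)&=\ell^j(w)+\langle g_j,x_F-w\rangle\\
&\le F_j(w)+\langle\nabla F_j(w),x_F-w\rangle+d_jR\le F_j(x_F)+d_jR.
\end{align*}
This false answer was repeated at least $d_j/u$ times in line~\ref{ln:repeat}. So the $d_j$ of the false answers sum to at most $uK_i$. Moreover, $uR\le4\Delta\sqrt{H/\Lambda}=4\Delta b\sqrt{2m}\le6\Delta m$. It follows that $\ell_i(x_F)\le F^*+6\Delta K_i$.

Different $\ell_i$ come from different calls, so $\sum_iK_i\le K$. By validity,
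\[
A_tF(x)\le\psi(x_F)\le\tfrac12R^2+A_tF^*+6\Delta a_tK.
\]
From $t\ge b/2$ we get $A_t\ge b^2/(16\lambda)=4/\Lambda$ and $a_t/A_t=2/(t+1)\le4/b$. Hence $F(x)-F^*\le\Delta/4+24\Delta K/b\le\Delta/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The server computes the tangents of the outer loop and checks \eqref{eq:ms} itself. By Lemma~\ref{lem:prox}(a), all outer states are valid, and their affine functions lie below $f$. With $x^*$ the minimizer of $f$, this gives
\[
f(x^{k+1})-f^*\le\frac{\|x^k-x^*\|^2}{2A_N}\le\frac{4\Lambda}{\mu N^2}(f(x^k)-f^*)\le\frac12(f(x^k)-f^*).
\]
So any output is an $\varepsilon$-solution.

Call one pass through the \textbf{repeat} loop an \emph{attempt}. The function $F$ is $\Lambda$-strongly convex and $Q\Lambda$-smooth with $Q=2m^2$, and $\nabla F(c)=\nabla f(c)$. Hence $F(c)-F^*\le\Delta\le Q(F(c)-F^*)$. Suppose that an attempt has no unlucky run and at most $b/100$ lies. Since $2^J\ge4Q^4$, applying Lemma~\ref{lem:epoch} $J$ times gives
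\[
F(v)-F^*\le2^{-J}\Delta\le\frac{F(c)-F^*}{4Q^3},
\]
and the attempt succeeds by Lemma~\ref{lem:prox}(b).

At most $N_0=N\lceil\log_2(1/\varepsilon)\rceil$ attempts succeed. By Lemma~\ref{lem:audit}, the expected number of attempts with more than $b/100$ lies is at most $200Z/b$. An attempt has $Jb$ runs of \algname{Katyusha}, so by \eqref{eq:unlucky} it contains an unlucky run with conditional probability at most $1/2$. Let $Y$ be the number of attempts, truncated at any fixed integer. Then $\EE Y\le N_0+200Z/b+\frac12\EE Y$. By monotone convergence, the expected number of attempts is at most
\[
2N_0+1600(h+1)\ln(n/G).
\]
By Lemmas~\ref{lem:audit} and~\ref{lem:epoch}, each attempt takes $\cO(m\log^32m)$ steps, including the computation of $\Delta$, apart from at most $Z$ steps in the whole run. Finally, $b\ge\frac12\min\{G,\sqrt m\}$ gives
\[
m\sqrt{\Lambda/\mu}=\max\{m,\sqrt{m\kappa}/b\}\le m+2\sqrt{m\kappa}/G+2\sqrt\kappa,
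\]
and \eqref{eq:upper} follows. \qed
\end{proof}

The number of attackers enters \eqref{eq:upper} only through an additive term that depends on neither $\kappa$ nor $\varepsilon$. The proof uses the regular workers only through the inequality $|S|\ge G$. So the theorem also holds if the attacker chooses its $n-G$ workers adaptively during the run.

The method can also be run with a server that has no access to the data, as in \cite{fedin}. After each round, the server forwards all reports to all workers and then publishes fresh coins. Every regular worker carries out the server's part of the algorithm with its own oracle. All regular workers then hold the same set $S$ and the same iterates. Each of them obtains an $\varepsilon$-solution in expected time \eqref{eq:upper}.

Our second result shows that the term $m\log(n/G)$ cannot be avoided.

\begin{theorem}\label{thm:lower}
For all $m\ge1$, $\kappa\ge1$, $1\le G\le n$ and $\varepsilon\in(0,1/2)$,
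\[
T^*=\Omega\Big(\Tp+\min\Big\{\frac nG,\ \frac{m\log(2n/G)}{\log(2m\kappa)},\ \Ts\Big\}\Big).
\]
\end{theorem}

The attacker will let each group of $G$ workers act out a different problem. We therefore need a hard family of problems that is also \emph{small}. We use a chain of $k$ links, each hidden in a random summand. A \emph{$(p,T)$-algorithm} is a randomized algorithm that makes $T$ rounds of $p$ simultaneous queries and receives true answers. All problems below have $x^0=0$.

\begin{lemma}\label{lem:chain}
Let $M\in\{1,m\}$, and let $k,p,T$ be positive integers with $512Mk^2\le\kappa$. Suppose that $T<k$ or $pT\le kM/16$, and put $D=\lceil(pT+1)k\kappa\rceil$. There is a family of $(MD)^k$ problems satisfying Assumption~\ref{as:main} such that every $(p,T)$-algorithm finds an $\varepsilon$-solution of a uniformly random member with probability at most $1/2$.
\end{lemma}
\begin{proof}
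We define $M$ summands. If $M=1$, all $m$ summands are taken equal. The coordinates are indexed by $0$ and by $[k]\times[D]$. A problem is given by pairs $(j_r,i_r)\in[M]\times[D]$ for $r\in[k]$. Write $x_{[0]}=x_0$ and $x_{[r]}=x_{(r,i_r)}$. Let $\beta=L/32$ and $\eta^2=16/(k\kappa)$, so that $\beta k\eta^2=\mu/2$. Define
\begin{gather}
f_j(x)=\mu\|x\|^2-x_{[0]}+\beta\sum_{r:\,j_r=j}\chi\big(x_{[r-1]}-x_{[r]},\,\eta\|x\|\big),\label{eq:hard}\\
\chi(\sigma,\tau)=\begin{cases}0,&|\sigma|\le\tau,\\(|\sigma|-\tau)^2,&\tau\le|\sigma|\le2\tau,\\\sigma^2/2-\tau^2,&|\sigma|\ge2\tau.\end{cases}\notag
\end{gather}
We call the term with index $r$ in \eqref{eq:hard} \emph{link $r$}.

\emph{Regularity.} The three formulas and their first derivatives agree on the boundaries. Each link is also homogeneous of degree two, so it is $C^1$ on all of $\R^d$. Restrict a link to a line with unit direction $e$, and let primes denote derivatives along this line. Each of the equations $\sigma^2=\tau^2$ and $\sigma^2=4\tau^2$ holds identically or at no more than two points. So the restriction is piecewise $C^2$.

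We have $|\tau'|\le\eta$ and $0\le\tau''\le\eta^2/\tau$. In the three regions, the second derivative equals $0$, $2(\pm\sigma'-\tau')^2-2(|\sigma|-\tau)\tau''$ and $(\sigma')^2-2\eta^2$, respectively. It therefore lies in $[-2\eta^2,\,4(\sigma')^2+4\eta^2]$. Since $\sum_r(e_{[r-1]}-e_{[r]})^2\le4$, the second derivative of $f_j$ lies in $[\mu,\,4\mu+16\beta]\subseteq[\mu,L]$. Thus Assumption~\ref{as:main} holds.

\emph{A solution must find the last coordinate.} Call a coordinate of $x$ \emph{heavy} if its absolute value exceeds $\eta\|x\|/2$. Any point has at most $4/\eta^2=k\kappa/4$ heavy coordinates. Setting $x_{[0]}=\dots=x_{[k]}=1/(2\mu(k+1))$ and all other coordinates to zero shows that $f^*\le-1/(8\mu k)$.

Suppose that $x_{[k]}$ is not heavy, and put $\zeta=x_{[0]}-x_{[k]}$. We have $\chi(\sigma,\tau)\ge\sigma^2/2-\tau^2$ everywhere. With the Cauchy--Schwarz inequality, this gives
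\[
f(x)\ge\Big(\frac\mu2\|x\|^2-\frac\eta2\|x\|\Big)+\Big(\frac{\beta\zeta^2}{2Mk}-\zeta\Big)\ge-\frac{\eta^2}{8\mu}-\frac{Mk}{2\beta}\ge-\frac1{16\mu k}\ge\frac{f^*}2.
\]
Here each of the two negative terms is at most $1/(32\mu k)$ in absolute value, because $512Mk^2\le\kappa$. As $f(0)=0$, the point $x$ is not an $\varepsilon$-solution.

\emph{Links are found one at a time.} Run the algorithm in the following game, which has a counter $\rho$ starting at $0$. In each round, if $\rho<k$ and some query has index $j_{\rho+1}$, the counter grows by one. All queries of the round are then answered according to \eqref{eq:hard}, using only the links $r\le\rho$.

Call a query point, or the output, a \emph{guess} if $x_{[r]}$ is heavy for some $r>\rho$, where $\rho$ is the counter at the time of submission. Given the history, the labels $i_r$ with $r>\rho$ are uniform. So a guess occurs with probability at most $(pT+1)k\kappa/(4D)\le1/4$. At a point that is not a guess, the links $r\ge\rho+2$ vanish together with their gradients. Link $\rho+1$ is included whenever its summand is queried. Hence, if there is no guess, the game coincides with the real run, and the output can be an $\varepsilon$-solution only if the counter has reached $k$.

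If $T<k$, the counter cannot reach $k$. Suppose that $pT\le kM/16$. Call $r$ \emph{quick} if the counter reaches $r$ and at most $M/8$ queries are submitted while it equals $r-1$. Until $j_r$ is hit, the indices of these queries follow a sequence determined by the coins and by the first $r-1$ pairs. So $r$ is quick with probability at most $1/8$. If the counter reaches $k$, at least $k/2$ values of $r$ are quick. By Markov's inequality this has probability at most $1/4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Fix a protocol with $T=T^*$ steps. We use two attacks.

\noindent(i) If $n-G$ workers stay silent, the protocol is a $(G+1,T)$-algorithm that succeeds with probability at least $2/3$ on every problem.

\noindent(ii) Let $W=\lfloor n/G\rfloor$, and take a family of at most $W$ problems in the same dimension. Assign disjoint groups of $G$ workers to its members. Each group follows the protocol with the oracle of its own problem, and the remaining workers stay silent. This is a legal attack whichever member is the true problem. The behavior of the workers does not depend on which member that is, so the server can simulate them without any queries. We obtain a $(1,T)$-algorithm that succeeds with probability at least $2/3$ on every member.

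The functions $\frac\mu2x^2\pm x$ have no common $\varepsilon$-solution, so $T\ge1$ by (i). Next, for $V\le m$ and $\omega\in[V]$, consider the problem $f_j(x)=\frac\mu2\|x\|^2-\mathbf 1\{j=\omega\}x_j$ on $\R^m$. The minimizers of these $V$ problems are orthogonal and have equal norms. Since $\varepsilon<1/2$, their sets of $\varepsilon$-solutions are disjoint. For fixed coins, an algorithm with $q\ge1$ queries solves at most $q+1\le2q$ of them, so it needs $q\ge V/3$. Attacks (i) and (ii) give
\begin{equation}
(G+1)T\ge m/3,\qquad T\ge\min\{W,m\}/3.\label{eq:needle}
\end{equation}

Now use (i) and Lemma~\ref{lem:chain}. With $M=1$ we get $T\ge\lfloor\sqrt{\kappa/512}\rfloor$. With $M=m$ we get $(G+1)T\ge\frac m{16}\lfloor\sqrt{\kappa/(512m)}\rfloor$. Together with $T\ge1$ and \eqref{eq:needle}, this shows $T=\Omega(\Tp)$.

If $W<m$, then \eqref{eq:needle} gives $T\ge n/(6G)$ and we are done. Let $W\ge m$, so that $T\ge m/3$, and put
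\[
k=\Big\lfloor\min\Big\{\sqrt{\frac\kappa{512m}},\ \frac{\ln W}{2\ln(2m\kappa)}\Big\}\Big\rfloor.
\]
Suppose that $k\ge1$ and $T\le km/16$. Apply Lemma~\ref{lem:chain} with $M=m$ and $p=1$. Then $D\le(km/16+1)k\kappa+1\le\kappa^2$, so the family has at most $(m\kappa)^{2k}\le W$ members. This contradicts (ii). Hence $T\ge\max\{m/3,\,km/16\}$, and therefore
\begin{equation}
T=\Omega\Big(\min\Big\{\Ts,\ \frac{m\log(2n/G)}{\log(2m\kappa)}\Big\}\Big),\label{eq:sybil}
\end{equation}
which completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Formula \eqref{eq:main} holds for all $m\ge1$, $\kappa\ge1$, $1\le G\le n$ and $\varepsilon\in(0,1/2)$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} and Markov's inequality give $T^*=\tO(\Tp+m\log(2n/G))$. The bounds $\tO(\Ts)$ and $\tO(\Tp+n/G)$ are proved in Appendix~\ref{app:ban}. \qed
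\end{proof}

Up to logarithms, the cost of an attack thus has three regimes. It grows linearly in $n/G$ until it reaches one pass over the data. It then grows by one pass for each doubling of $n$. It reaches the time of a single machine only when $\log(n/G)$ is of order $\sqrt{\kappa/m}$.

We end with a comparison. The bounds on oracle calls per worker for \algname{BR-LSVRG} \cite{fedin} and \algname{Byz-VR-MARINA} \cite{marina} require $G>n/2$ and are at least of order $(m+\kappa)\log(1/\varepsilon)$. Since $m+\kappa=\Omega(\Ts)$, they show no gain over one accelerated machine. Exact verification in the style of \cite{augustine,hofmeister,rajesh} gives $\tO(\Tp+n/G)$, which shows a gain only for $n<G\Ts$. Theorem~\ref{thm:upper} gives the attack-free time $\tO(\Tp)$ whenever $m\log(2n/G)\le\Tp$, and so for numbers of attackers up to exponential in $\Tp/m$. The aggregation-based methods have advantages of their own. They use no function values and never compare answers for equality, and those of \cite{marina,rammal} also cover non-convex losses and heterogeneous data.

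\section{Discussion}
For strongly convex finite sums on shared data, a regular majority is not needed for either acceleration or parallel speedup. Formula \eqref{eq:main} gives the price of any number of attackers. The reference point of variance reduction plays a new role in the proof: it tells the server how much harm a claimed gradient can do, and hence how often the claim must be checked.

These are results on oracle complexity, and we have run no experiments. The server still reads one message from each active worker per round, and we do not charge for this. We assume that regular workers return identical answers to identical queries, which in practice calls for reproducible arithmetic. We also assume that a banned identity cannot return, so $n$ counts all identities the attacker ever uses. The exact logarithmic factors, the optimal communication cost and the case of inexact regular answers remain open.

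\appendix
\section{The Remaining Upper Bounds}\label{app:ban}
The second bound below adapts the doubling committees and blacklists of \cite{augustine} to batches of queries.

\begin{proposition}
Under Assumption~\ref{as:main}, $T^*=\cO(\Ts\log\frac1\varepsilon)$ and $T^*=\tO(\Tp+n/G)$.
\end{proposition}
\begin{proof}
Suppose first that batches of some size $b\le m$ are answered correctly. Given $x$, apply Proposition~\ref{prop:kat} with $\xi=1/4$ to $\Phi=f+\frac\mu8\|\cdot-x\|^2$. Since $f^*\le\Phi^*\le f^*+\frac14(f(x)-f^*)$, the output $v$ satisfies $\EE f(v)-f^*\le\frac12(f(x)-f^*)$. After $\lceil\log_2(6/\varepsilon)\rceil$ repetitions we have an $\varepsilon$-solution with probability at least $5/6$. The number of batches is
\[
N_b=\cO\big((\Ts/b+\sqrt\kappa)\log(1/\varepsilon)\big).
\]
With $b=1$ the server can do this alone, which proves the first bound.

For the second bound we may now assume $n/G\le\Ts$. Let $\Gamma=C\log(2m\kappa/\varepsilon)$ for a large constant $C$. Let $b=2^h$ be the largest power of two not exceeding $\max\{1,\min\{m,G/\Gamma\}\}$. Since $\Ts/m\le2\sqrt\kappa$, we have $N_b=\tO(\Tp)$. If $b=1$, the server works alone. Otherwise $G/b\ge\Gamma$, and each batch is answered by the following \emph{trial}.

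In round $r=0,\dots,h$ there are $b/2^r$ slots, each holding at most one open query. Initially all queries are open. Every active worker is sent to an independent uniformly random slot and answers the query there. An answer is \emph{supported} if at least $\theta_r=2^rG/(2b)$ workers give it in this round. A query with at most one supported answer is closed with that answer, or with zero if there is none. If $r<h$, as many of the other queries as fit move to the next round, and the rest are dropped. A query that is still open after round $h$ is closed by the server's own evaluation. At the end, the server bans all workers who contradicted the answer with which some query was closed. If any query was dropped, the trial is repeated with the whole batch. A trial takes at most $h+2$ steps.

Call a trial \emph{good} if every slot of every round $r$ receives at least $\theta_r$ regular workers. While no regular worker is banned, the Chernoff bound shows that a trial fails to be good with probability at most $2be^{-\Gamma/8}$. In a good trial the true answer is always supported. So queries are closed correctly, and no regular worker is banned.

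Suppose that a good trial drops a query, and let $r$ be the last round after which this happens. Exactly $b/2^{r+1}$ queries move on from that round, and all of them are eventually closed. Each had a supported wrong answer in round $r$, and the supporters of these answers are disjoint. So at least $\theta_rb/2^{r+1}=G/4$ workers are banned. Hence, as long as all trials are good, there are at most $N_b+4n/G$ of them. The probability that one of these trials is not good is at most $2b(N_b+4\Ts)e^{-\Gamma/8}\le1/6$ for large $C$. The protocol therefore succeeds within $(h+2)(N_b+4n/G)$ steps with probability at least $2/3$. \qed
\end{proof}

\end{document}
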